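# Bias-Reduced Doubly Robust Inference from Excess Risks When the Nuisance Functions Vary Independently

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inference based on doubly robust estimators usually requires the product of two nuisance estimation errors to be $o(n^{-1/2})$. We show that these errors can be replaced by *excess* errors over the Bayes predictors. This holds when the missingness mechanism and the outcome distribution are drawn independently from arbitrary unknown laws, and performance is averaged over those laws. A fixed distribution is a special case.

We consider the mean of a bounded outcome that is missing at random, under positivity and a variance lower bound. For each nuisance function, $N$ arbitrary learners are combined by sequential bias reduction. The estimator has mean absolute error $O(n^{-1/2}+\rho_g\rho_Q+n^{-1}\log N)$, where $\rho_g^2$ and $\rho_Q^2$ are the smallest excess prediction risks in the two libraries. This rate is optimal in the worst case over libraries. The Wald interval is asymptotically exact if $\log N=o(\sqrt n)$, $\rho_g\to0$ and $\rho_g\rho_Q=o(n^{-1/2})$. Neither nuisance function need be consistently estimable. The conditions on the excess risks can be dropped if the outcome distribution is drawn from one of $N$ listed priors, with Bayes risk tending to zero. For known joint laws, we also quantify the worst-case cost of dependence between the nuisance functions.

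**Keywords:** bias-reduced doubly robust estimation, defensive forecasting, excess risk, missing data, model misspecification, super-learning

## 1 Introduction

A doubly robust estimator combines two nuisance fits, and its bias is controlled by the product of their errors. Standard inference therefore asks that this product be $o(n^{-1/2})$ [1]. With many covariates or rough nuisance functions, it may be that no learner meets this requirement. The analyst is then left with two wrong working models [2].

Vermeulen and Vansteelandt [3] addressed this by fitting parametric working models so that the bias is stationary in the nuisance parameters. In [4], they allowed the outcome regression to be fitted by super-learning [5]. Their inference then needs a correct parametric missingness model, and they report that fluctuating both fits at once was unstable. The underlying question is how good two data-adaptive fits must be for valid inference when both are wrong.

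In this article, we split a learner's error into two parts. The first is the error of the best possible learner for the population of problems from which the present one was drawn. The second is the learner's excess over that benchmark. We show that if the two nuisance functions vary independently across this population, then only the second part enters the product. The analyst need not know the population. Risk and coverage are averages over it, and they are the usual frequentist quantities when it consists of one problem.

Sections 2 and 3 introduce the model and the excess risks. Section 4 constructs a sequential estimator that reduces bias in both directions, and states its properties. Section 5 applies them to working models that are wrong by random deviations. Section 6 treats optimality and dependence, and Section 7 discusses limitations. Proofs are in the Appendix.

### 1.1 Related literature

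The product of errors cannot be improved if bounds on the two errors are all that is known [6, 7]. Further targeting or calibration gives valid inference when just one nuisance function is estimated at rate $o(n^{-1/4})$, under extra conditions on the fitted functions [8–11].

The closest results are those of Gu et al. [12], Gu [13], and Hu and Simchi-Levi [14]. For the partially linear model, Gu [13] obtains the optimal rate: $n^{-1/2}$, plus the product of two approximation errors, plus a squared stochastic error. At a fixed distribution, Theorem 1(a) below is a finite-library counterpart of that rate. The results in [8–14] all need at least one nuisance function to be estimated accurately for root-$n$ inference. Theorem 1 measures approximation from the Bayes predictors instead of from the truth, and needs neither to be estimated consistently.

Robins and Ritov [15] and Ritov et al. [16] discuss independent priors and the contrast between average and worst-case behavior of Bayes procedures. Here the laws are unknown and the learners are arbitrary. Our construction uses defensive forecasting [17, 18] and a variant of the stabilized sequential estimator of [19]. Balancing with respect to a covariance kernel appears in [20].

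## 2 Estimation of a population mean with incomplete data

We observe $O_t=(X_t,R_t,R_tY_t)$, $t=1,\dots,n$, where $Y_t\in[0,1]$ is missing at random and $R_t$ indicates that it is observed. The distribution is $P=(F,g,K)$. Here $F$ is the law of $X$, $g(x)=P(R=1\mid X=x)$, and $K(\cdot\mid x)$ is the law of $Y$ given $X=x$, with mean $Q(x)$. The target is $\psi=\int Q\,dF$, which may also be read as a counterfactual mean.

Throughout, $P$ belongs to the model $\mathcal M$ defined by
$$g\ge\delta,\qquad \int \operatorname{Var}(Y\mid X=x)\,dF(x)\ge\delta,$$
for a known constant $\delta\in(0,1/8]$. The letters $c,C$ denote positive constants depending at most on $\delta$. All spaces are standard Borel, and all random functions and kernels are jointly measurable.

For numbers $p\in[\delta,1]$ and $q\in[0,1]$, the doubly robust summand is
$$\phi_t(p,q)=\frac{R_t}{p}(Y_t-q)+q .$$
The efficiency bound $\sigma^2(P)$ is the variance of $\phi_t\{g(X_t),Q(X_t)\}$ under $P$.

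## 3 Ensembles and excess risks

An *ensemble* consists of a fixed $F$ and two laws $\Pi_g,\Pi_K$. First, $g\sim\Pi_g$ and $K\sim\Pi_K$ are drawn independently, with $P\in\mathcal M$ almost surely. The observations are then i.i.d. from $P$. We write $\mathbb E$ for expectation over both stages.

The analyst knows none of $F,\Pi_g,\Pi_K$. Point masses give a fixed $P$. The two laws may be centered at functions that are aligned in any way, so independence does not mean absence of confounding.

Let $\mathcal F_t=\sigma(O_1,\dots,O_t)$ and $\mathcal F_t^-=\mathcal F_{t-1}\vee\sigma(X_t)$. The Bayes predictors are
$$g_t^*=\mathbb E\{g(X_t)\mid\mathcal F_t^-\},\qquad Q_t^*=\mathbb E\{Q(X_t)\mid\mathcal F_t^-\},$$
and the Bayes risks are
$$\varepsilon_g^2=\frac1n\sum_t\mathbb E\{g(X_t)-g_t^*\}^2,\qquad \varepsilon_Q^2=\frac1n\sum_t\mathbb E\{Q(X_t)-Q_t^*\}^2 .$$

The analyst has two libraries of $N\ge2$ learners. Their predictions $\hat g_{jt}\in[\delta,1]$ and $\hat Q_{jt}\in[0,1]$ are arbitrary functions of $(O_1,\dots,O_{t-1},X_t)$. Define
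$$\rho_g^2=\min_j\frac1n\sum_t\mathbb E(\hat g_{jt}-g_t^*)^2,\qquad \rho_Q^2=\min_j\frac1n\sum_t\mathbb E\,R_t(\hat Q_{jt}-Q_t^*)^2. \tag{1}$$
These are the smallest excess risks over the Bayes predictors for the losses $(R-\hat g)^2$ and $R(Y-\hat Q)^2$.

The best missingness learner has mean squared error $\rho_g^2+\varepsilon_g^2$, which can be far larger than $\rho_g^2$. For example, let $X$ be uniform on $n$ strata, with nondegenerate i.i.d. values of $g$ and $Q$ across strata. Each observation falls in a new stratum with probability at least $1/e$, so neither function can be estimated consistently. Yet learners that know the two distributions of stratum values can have zero excess risk.

## 4 Sequential bias reduction in both directions

### 4.1 Main idea

For $\mathcal F_t^-$-measurable $p_t,q_t$, write $\phi_t(p_t,q_t)-\psi=D_t+\Delta_t$, where
$$D_t=\phi_t(g_t^*,q_t)-\psi,\qquad \Delta_t=R_t\Big(\frac1{p_t}-\frac1{g_t^*}\Big)(Y_t-q_t). \tag{2}$$
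We analyze these terms in different filtrations. When $K$ is added to the history, $D_t$ is a martingale difference, however poorly $g_t^*$ estimates $g$. When only the data are conditioned on, $\Delta_t$ has mean
$$b_t=\Big(\frac{g_t^*}{p_t}-1\Big)(Q_t^*-q_t). \tag{3}$$
The true nuisance functions do not appear in (3).

It remains to choose $(p_t,q_t)$. The principle of [3] sets derivatives of the estimator with respect to the nuisance parameters to zero. We control finite differences instead, namely the changes in the estimator when either fit is replaced by a member of its library.

### 4.2 Implementation

Put $h=n^{-1/2}$, $\lambda=\delta^5/12$, $\sigma_0=1$ and $\bar\phi_0=0$. For $t=1,\dots,n$, set $a_t=1/\max(\sigma_{t-1},\delta/2)$ and carry out the following steps.

**Step 1: Initial predictions.** Compute all $\hat g_{jt}$ and $\hat Q_{jt}$. If outcome learner $j$ is the posterior mean under a stated prior $\Pi_j$ for $K$, also compute
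$$u_{jt}=\sum_{i<t}a_i\Big(\frac{R_i}{p_i}-1\Big)\operatorname{Cov}_{\Pi_j}\{Q(X_i),Q(X_t)\mid\mathcal F_t^-\}.$$
This posterior involves neither $F$ nor $g$. For any other learner, set $u_{jt}=0$.

**Step 2: Scores.** For each $j$, form seven functions of $(p,q)$:
$$\tfrac12(\hat g_{jt}-p)(R_t-p),\qquad \tfrac12R_t(\hat Q_{jt}-q)(Y_t-q), \tag{4}$$
$$\pm\lambda a_t\{\phi_t(p,q)-\phi_t(\hat g_{jt},q)\},\qquad \pm\lambda a_t\{\phi_t(p,q)-\phi_t(p,\hat Q_{jt})\}, \tag{5}$$
$$(R_t/p-1)\operatorname{clip}(\lambda a_tu_{jt}), \tag{6}$$
where $\operatorname{clip}$ truncates to $[-\delta/2,\delta/2]$. Denote these $7N$ scores by $s_{\nu t}(p,q)$. The scores (4) aggregate the learners, and the scores (5) reduce bias. The scores (6) are needed only for Theorem 2.

**Step 3: Joint fit.** Starting from weights $W_{\nu0}=1$, collect terms as
$$\sum_\nu W_{\nu,t-1}s_{\nu t}(p,q)=U_t(p,q)(R_t-p)+V_t(p,q)R_t(Y_t-q).$$
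The functions $U_t,V_t$ are continuous and do not involve $(R_t,Y_t)$. Let $(p_t,q_t)$ be the lexicographically smallest fixed point of
$$(p,q)\mapsto \text{the projection of }(p+U_t,\;q+V_t)\text{ onto }[\delta,1]\times[0,1].$$
A fixed point always exists, by Brouwer's theorem. An interior one solves $U_t=V_t=0$.

**Step 4: Updating.** Put $\phi_t=\phi_t(p_t,q_t)$, $d_t=\phi_t-\bar\phi_{t-1}$ and $\bar\phi_t=t^{-1}\sum_{i\le t}\phi_i$. Update
$$W_{\nu t}=W_{\nu,t-1}\{1+s_{\nu t}(p_t,q_t)\},\qquad \sigma_t^2=(1-h)\sigma_{t-1}^2+hd_t^2 .$$

The estimator and its standard error are
$$\hat\psi=\frac{\sum_ta_t\phi_t}{\sum_ta_t},\qquad \widehat{\mathrm{SE}}=\frac{\sqrt n}{\sum_ta_t}.$$
Since $|d_t|\le2/\delta$, we have $a_t\in[\delta/2,2/\delta]$. Hence $\widehat{\mathrm{SE}}$ is always of exact order $n^{-1/2}$, and every score lies in $[-1/2,1/2]$.

### 4.3 Inference

Let $T_n=(\hat\psi-\psi)/\widehat{\mathrm{SE}}$. In limit statements, the ensemble and the libraries may change arbitrarily with $n$. Probabilities refer to both stages of the ensemble.

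**Theorem 1 (Product of excess risks).** *The following hold for all ensembles and libraries.*

*(a) For every $n$,*
$$\mathbb E|\hat\psi-\psi|\le C\Big(\frac1{\sqrt n}+\rho_g\rho_Q+\frac{\log N}{n}\Big).$$

*(b) If $\log N=o(\sqrt n)$, $\rho_g\to0$ and $\rho_g\rho_Q=o(n^{-1/2})$, then $T_n\Rightarrow \mathcal N(0,1)$.*

*(c) If, in addition, $\rho_Q,\varepsilon_g,\varepsilon_Q\to0$, then $n\widehat{\mathrm{SE}}^2-\sigma^2(P)\to0$ in probability.*

The Bayes risks play no role in (a) or (b). Part (a) also has no cross terms such as $\rho_g\sqrt{\log N/n}$, which would appear in the bound obtained by aggregating the two libraries separately.

Part (b) excludes a missingness library whose excess risk stays large. This is the difficult case identified in [4], and it is covered by the next result.

**Theorem 2 (Arbitrary missingness learners).** *Suppose that $\Pi_K$ is one of the priors $\Pi_j$ of Step 1, the analyst not knowing which. If $\log N=o(\sqrt n)$ and $\varepsilon_Q\to0$, then $T_n\Rightarrow\mathcal N(0,1)$. No condition is placed on $\rho_g$.*

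The condition on $\varepsilon_Q$ holds as soon as some learner is consistent on average, however slowly.

## 5 Working models with random deviations

Let $Y$ be binary, and consider models
$$g(x)=g_\alpha(\omega,x),\qquad Q(x)=Q_\gamma(\omega',x),$$
with values in $[2\delta,1-2\delta]$. The random elements $\omega,\omega'$ are independent and have known laws. The parameters $\alpha,\gamma$ are fixed and unknown, and may be infinite-dimensional. They can describe both a conventional working model and the law of the deviation from it.

Measure the distance between $\alpha$ and $\alpha'$ by
$$\sup_x\big[E\{g_\alpha(\omega,x)-g_{\alpha'}(\omega,x)\}^2\big]^{1/2},$$
and likewise for $\gamma$. Take nets of the two parameter sets, with radii $r_g,r_Q$ and at most $N$ points each. Use the posterior means at the net points as the libraries.

**Corollary 1.** *Let $\log N=o(\sqrt n)$. Then $T_n\Rightarrow\mathcal N(0,1)$, along any sequence of $F$ and parameter values, in each of these cases.*

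*(i) Both models hold, $r_g\to0$ and $r_gr_Q=o(n^{-1/2})$.*

*(ii) The missingness model holds, $r_g=o(n^{-1/2})$, and $K$ is arbitrary subject to $P\in\mathcal M$.*

*(iii) The outcome model holds, $r_Q=o(n^{-1/2})$, and $g\ge\delta$ is arbitrary. Moreover, $\varepsilon_Q\to0$ when $\gamma$ is replaced by its nearest net point.*

**Example.** Let $X\in[-1,1]^m$ have any distribution, with $m$ at most polynomial in $n$. Suppose that each nuisance function is a known 1-Lipschitz link, with values in $[2\delta,1-2\delta]$, applied to an index
$$\sum_{i=1}^m(\beta_i+\tau_i\omega_i)x_i .$$
The $\omega_i$ are standard normal, independent within and between the two models. Each model has its own unknown $\beta\in[-1,1]^m$ with at most $k$ nonzero entries, where $k\log n=o(\sqrt n)$. Each also has its own unknown $\tau_1\ge\dots\ge\tau_m\ge0$ with $\sum\tau_i^2\le1$. Thus both sparse working models can be wrong by a dense term of constant size.

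The distance between parameters is at most $\|\beta-\beta'\|_1+\|\tau-\tau'\|_2$. Put $r=n^{-1/3}$. Rounding $\beta$ to mesh $r/k$ leaves $\exp\{O(k\log n)\}$ possibilities. Round each $\tau_i$ down to a power of $1-r$, or to zero if $\tau_i<r/\sqrt m$. This moves $\tau$ by at most $2r$. By monotonicity, the result is determined by how often each of $O(r^{-1}\log n)$ values occurs. We may therefore take
$$r_g=r_Q=3n^{-1/3},\qquad \log N=O(k\log n+n^{1/3}\log^2n).$$
Corollary 1(i) gives root-$n$ intervals with asymptotically exact coverage, averaged over the $\omega_i$. This holds uniformly over $F$ and both pairs $(\beta,\tau)$. $\square$

## 6 Optimality and dependent nuisance functions

Each term in Theorem 1(a) is necessary, already for fixed distributions. The proof adapts familiar mixture constructions [6, 7, 13, 21].

**Theorem 3.** *For all $n$, $N\ge2$ and $r_g,r_Q\in[0,1]$, there are a covariate space and libraries of size $N$ with the following property. For every estimator $\tilde\psi$, some fixed $P\in\mathcal M$ has $\rho_g\le r_g$, $\rho_Q\le r_Q$ and*
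$$E_P|\tilde\psi-\psi|\ge c\min\Big(1,\ \frac1{\sqrt n}+r_gr_Q+\frac{\log N}n\Big).$$

Independence of $g$ and $K$ may fail, for instance when those who decide on missingness know something about the outcome [15]. If they are independent given a latent variable $S$, then Theorems 1 and 2 apply conditionally on $S$.

To isolate the cost of dependence, suppose that $F$ and the joint law of $(g,K)$ are known, with $P\in\mathcal M$ almost surely. Let $\mathcal R=\inf_{\tilde\psi}\mathbb E|\tilde\psi-\psi|$. The suprema below range over covariate spaces, $F$ and joint laws.

**Theorem 4 (Two kinds of dependence).**

*(a) Over laws under which $g$ and $K$ are independent given a variable with at most $N\ge2$ values,*
$$\sup\mathcal R\asymp\min\Big(1,\ \frac1{\sqrt n}+\frac{\log N}{n}\Big).$$

*(b) Over laws under which the mutual information of $g$ and $K$ is at most $I$, where $C\le I\le n$,*
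$$e^{-C\sqrt{\log I}}\sqrt{I/n}\ \le\ \sup\mathcal R\ \le\ C\sqrt{I/n}.$$

The nuisance functions may thus share a variable of order $\sqrt n$ bits without loss of the root-$n$ rate. In contrast, mutual information that diverges arbitrarily slowly can destroy that rate. The condition in (a) is a cardinality version of Wyner's common information [22].

## 7 Discussion

Oracle inequalities for super-learning compare a learner with other learners, whereas the usual conditions for doubly robust inference compare it with the truth. Theorem 1 shows that, for independently varying nuisance functions, comparison with the best possible learner suffices.

For a nondegenerate ensemble, coverage is an average and need not be nominal at each $P$. Neither independence nor small excess risk can in general be verified from one data set. The estimator depends on the order of the observations, and its constants were chosen for the proofs. The libraries of Section 5 are very large, and we make no claim of computational efficiency or finite-sample performance.

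We do not know whether $\varepsilon_Q\to0$ can be dropped from Theorem 2, or whether the factor $e^{-C\sqrt{\log I}}$ in Theorem 4 is needed.

## Appendix

### A Three lemmas

Write $L=\log(7N)$, $A_g=n\rho_g^2$, $A_Q=n\rho_Q^2$ and $c_t=R_t/p_t-1$. Let $\hat g_t,\hat Q_t$ be the predictions of learners attaining the minima in (1).

**Lemma 1.** *Given $\mathcal F_t^-$, the pair $(g,R_t)$ is independent of $K$. Consequently,*
$$\mathbb E(R_t\mid\mathcal F_t^-,K)=g_t^*,\qquad \mathbb E(R_tY_t\mid\mathcal F_t^-,K)=g_t^*Q(X_t),\qquad \mathbb E(R_tY_t\mid\mathcal F_t^-)=g_t^*Q_t^*.$$

*Proof.* Suppose that $g$ and $K$ are independent given $\mathcal F_{t-1}$, as they are for $t=1$. Since $X_t$ is independent of $(g,K,\mathcal F_{t-1})$, they remain independent given $\mathcal F_t^-$. The law of $R_t$ given $(\mathcal F_t^-,g,K)$ does not involve $K$, which proves the first claim at time $t$.

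The law of $R_tY_t$ given $(\mathcal F_t^-,R_t,g,K)$ does not involve $g$. Hence $g$ and $K$ are independent given $\mathcal F_t$, completing the induction. The identities follow by iterated expectation. $\square$

**Lemma 2.** *With scores evaluated at $(p_t,q_t)$,*
$$\mathbb E\max_\nu\sum_t(s_{\nu t}-s_{\nu t}^2)\le L, \tag{7}$$
$$\sum_t\mathbb E(p_t-g_t^*)^2\le A_g+4L,\qquad \sum_t\mathbb E(q_t-Q_t^*)^2\le(A_Q+4L)/\delta, \tag{8}$$
$$\mathbb E\Big|\sum_ta_tc_t(\hat Q_t-q_t)\Big|\le C(L+A_Q), \tag{9}$$
$$\mathbb E\Big|\sum_ta_tb_t\Big|\le C\big(L+\sqrt{A_gA_Q}\big). \tag{10}$$

*Proof.* At the fixed point, $U_t\cdot(p'-p_t)\le0$ for all $p'\in[\delta,1]$, and $V_t\cdot(q'-q_t)\le0$ for all $q'\in[0,1]$. Under any $P\in\mathcal M$, the increment of $\sum_\nu W_{\nu t}$ therefore has conditional mean
$$U_t\{g(X_t)-p_t\}+V_t\,g(X_t)\{Q(X_t)-q_t\}\le0 .$$
Thus $\mathbb E\sum_\nu W_{\nu n}\le7N$, and Jensen's inequality gives $\mathbb E\max_\nu\log W_{\nu n}\le L$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, (7) follows.

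For the first score in (4), the mean of $s-s^2$ given $\mathcal F_t^-$ is at least
$$\tfrac12(\hat g_t-p_t)(g_t^*-p_t)-\tfrac14(\hat g_t-p_t)^2=\tfrac14\{(p_t-g_t^*)^2-(\hat g_t-g_t^*)^2\}.$$
For the second, Lemma 1 gives the lower bound $\tfrac14g_t^*\{(q_t-Q_t^*)^2-(\hat Q_t-Q_t^*)^2\}$. Together with (7) and $g_t^*\ge\delta$, these prove (8). It follows that
$$\sum_t\mathbb E(\hat g_t-p_t)^2\le C(L+A_g),\qquad \sum_t\mathbb E(\hat Q_t-q_t)^2\le C(L+A_Q). \tag{11}$$

For a pair of scores $\pm s_t$, (7) gives $\mathbb E|\sum_t s_t|\le L+\sum_t\mathbb E s_t^2$. The second pair in (5) equals $\pm\lambda a_tc_t(\hat Q_t-q_t)$, so (11) proves (9). The first pair gives in the same way
$$\mathbb E\Big|\sum_ta_tR_t(1/p_t-1/\hat g_t)(Y_t-q_t)\Big|\le C(L+A_g). \tag{12}$$

For (10), first write
$$b_t=(g_t^*/p_t-1)(\hat Q_t-q_t)+(g_t^*/p_t-1)(Q_t^*-\hat Q_t).$$
After multiplication by $a_t$, the first term is the conditional mean of the summand in (9). By (11), the two sums differ by a martingale with second moment at most $C(L+A_Q)$. By Cauchy–Schwarz and (8), the second term contributes at most $C\{(A_g+4L)A_Q\}^{1/2}$. Since $L\ge1$,
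$$\mathbb E\Big|\sum_ta_tb_t\Big|\le C\big(L+A_Q+\sqrt{A_gA_Q}\big).$$
Next write
$$b_t=g_t^*(1/p_t-1/\hat g_t)(Q_t^*-q_t)+(g_t^*/\hat g_t-1)(Q_t^*-q_t).$$
The same argument, with (12) in place of (9), gives the bound $C(L+A_g+\sqrt{A_gA_Q})$. Take the smaller of the two bounds and use $\min(A_g,A_Q)\le\sqrt{A_gA_Q}$. $\square$

**Lemma 3.** *Suppose that $\phi_t-\psi=D_t+\Delta_t$, where the $D_t$ are any uniformly bounded martingale differences for a filtration containing $(\mathcal F_t)$, and $\sum_t\mathbb E\Delta_t^2=o(n)$. Then $\sum_t\mathbb E(d_t-D_t)^2=o(n)$ and $n^{-1/2}\sum_ta_tD_t\Rightarrow\mathcal N(0,1)$.*

*Proof.* With bars denoting running means, $d_t-D_t=\Delta_t-\bar\Delta_{t-1}-\bar D_{t-1}$ for $t\ge2$. Hardy's inequality gives $\sum\bar\Delta_t^2\le4\sum\Delta_t^2$. Also $\mathbb E\bar D_t^2\le C/t$. This proves the first claim.

The recursion for $\sigma_t^2$ gives
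$$\sigma_t^2=(1-h)^t+h\sum_{i\le t}(1-h)^{t-i}d_i^2. \tag{13}$$
Under every $P\in\mathcal M$,
$$E_P(d_i^2\mid\mathcal F_{i-1})\ge E_P\{R_ip_i^{-2}\operatorname{Var}(Y\mid X_i)\mid\mathcal F_{i-1}\}\ge\delta^2 .$$
Replacing each $d_i^2$ in (13) by this conditional mean gives a value of at least $\delta^2$. The squares of the coefficients of the $d_i^2$ sum to at most $h$. By Azuma's inequality and a union bound, $\min_t\sigma_t\ge\delta/2$ with probability at least $1-ne^{-c\sqrt n}$.

On that event, $\sigma_t^2/\sigma_{t-1}^2=1+h(a_t^2d_t^2-1)$. Taking logarithms and summing gives
$$\log\sigma_n^2=h\sum_t(a_t^2d_t^2-1)+O(nh^2).$$
The left side is bounded, so $\sum a_t^2d_t^2=n+O(\sqrt n)$. By the first claim, $n^{-1}\sum a_t^2D_t^2\to1$ in probability.

McLeish's theorem [23] gives a standard normal limit for the row sums of a martingale difference array when its largest term tends to zero in $L^2$ and its sum of squares tends to one in probability. Both conditions hold for $a_tD_t/\sqrt n$. $\square$

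### B Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* Use the decomposition (2). By Lemma 1, $\mathbb E(D_t\mid\mathcal F_t^-,K)=Q(X_t)-\psi$. Hence the $D_t$ are bounded martingale differences for $\mathcal F_t\vee\sigma(K)$.

The term $\Delta_t$ is $\mathcal F_t$-measurable, and $\mathbb E(\Delta_t\mid\mathcal F_t^-)=b_t$. By (8), $\sum\mathbb E\Delta_t^2\le C(A_g+L)$. Thus $\sum a_t(\Delta_t-b_t)$ is a martingale with second moment at most $C(A_g+L)$. With (10),
$$\mathbb E\Big|\sum_ta_t\Delta_t\Big|\le C\big(L+\sqrt n\,\rho_g+n\rho_g\rho_Q\big). \tag{14}$$
Part (a) follows because $\mathbb E|\sum a_tD_t|\le C\sqrt n$, $\rho_g\le1$ and $\sum a_t\ge n\delta/2$.

Under the conditions of (b), (14) is $o(\sqrt n)$ and $\sum\mathbb E\Delta_t^2=o(n)$. Since $T_n=n^{-1/2}\sum a_t(\phi_t-\psi)$, Lemma 3 proves (b).

For (c), take instead $D_t=\phi_t\{g(X_t),Q(X_t)\}-\psi$. The remainder is at most $C\{|p_t-g(X_t)|+|q_t-Q(X_t)|\}$ in absolute value. By (8), Lemma 3 applies and gives $\sum\mathbb E|d_t^2-D_t^2|=o(n)$. Given $P$, the $D_t^2$ are bounded and i.i.d. with mean $\sigma^2(P)\ge\delta^2$. From (13),
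$$\sum_t\mathbb E|\sigma_t^2-\sigma^2(P)|\le C/h+Cn\sqrt h+o(n)=o(n).$$
Hence $n^{-1}\sum a_t-1/\sigma(P)\to0$ in probability, which proves (c). $\square$

*Proof of Theorem 2.* Let $\Pi_K=\Pi_j$. We may take $\hat Q_t=\hat Q_{jt}=Q_t^*$, so that $A_Q=0$. Put
$$e_t=Q(X_t)-Q_t^*,\qquad v_t=\mathbb E(e_t^2\mid\mathcal F_t^-),\qquad B_t=\sum_{i\le t}a_ic_ie_i .$$
Then $u_t:=u_{jt}=\mathbb E(B_{t-1}e_t\mid\mathcal F_t^-)$ and $\sum\mathbb E v_t=n\varepsilon_Q^2$. We claim that
$$\mathbb EB_n^2\le C(L+n\varepsilon_Q^2). \tag{15}$$

Expanding the square and using Lemma 1,
$$\mathbb EB_n^2=2\sum_t\mathbb E\,a_tc_tu_t+\sum_t\mathbb E\,a_t^2c_t^2v_t. \tag{16}$$
Let $x=\lambda a_tu_t$. We have $|c_t|\le1/\delta$ and $|x-\operatorname{clip}(x)|\le x^2/(2\delta)$. The score (6) therefore satisfies $s-s^2\ge c_tx-3x^2/(2\delta^2)$. By (7) and $a_t\le2/\delta$,
$$\sum_t\mathbb E\,a_tc_tu_t\le L/\lambda+6\lambda\delta^{-4}\sum_t\mathbb Eu_t^2. \tag{17}$$

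We next bound $\sum\mathbb Eu_t^2$ in terms of $\mathbb EB_n^2$ itself. Let $M_t=\mathbb E(B_t\mid\mathcal F_t)$. Given $\mathcal F_{t-1}$, the pair $(X_t,R_t)$ is independent of $K$. Therefore $\mathbb E(B_t\mid\mathcal F_t^-,R_t)=M_{t-1}$, and $M_t$ is a martingale. Since $B_t$ is determined by $(K,\mathcal F_t^-,R_t)$,
$$\mathbb E\{(M_t-M_{t-1})(Y_t-Q_t^*)\mid\mathcal F_t^-,R_t=1\}=\mathbb E(B_te_t\mid\mathcal F_t^-,R_t=1)=u_t+a_t(1/p_t-1)v_t .$$
The conditional variance of $Y_t$ is at most $1/4$, and $g_t^*\ge\delta$. By Cauchy–Schwarz,
$$4\delta\sum_t\mathbb E\{u_t+a_t(1/p_t-1)v_t\}^2\le\mathbb EM_n^2\le\mathbb EB_n^2 .$$
Thus $\sum\mathbb Eu_t^2\le\mathbb EB_n^2/(2\delta)+Cn\varepsilon_Q^2$. Substituting into (17) and (16) gives
$$\mathbb EB_n^2\le6\lambda\delta^{-5}\,\mathbb EB_n^2+C(L+n\varepsilon_Q^2).$$
Since $6\lambda\delta^{-5}=1/2$, (15) follows.

Now take $D_t=\phi_t\{p_t,Q(X_t)\}-\psi$, a martingale difference for $\mathcal F_t\vee\sigma(g,K)$. The remainder is $\Delta_t=c_te_t+c_t(Q_t^*-q_t)$. By (8), $\sum\mathbb E\Delta_t^2=o(n)$. By (9) and (15), $\mathbb E|\sum a_t\Delta_t|\le C(L+\sqrt n\,\varepsilon_Q)=o(\sqrt n)$. Lemma 3 completes the proof. $\square$

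*Proof of Corollary 1.* Suppose that the missingness model holds. Replace $\alpha$ by its nearest net point, leaving everything else unchanged. The Kullback–Leibler divergence between the two joint laws of $(\omega,O_1,\dots,O_n)$ is at most $nr_g^2/\delta$. The same bound holds for the laws of the data alone.

By the chain rule and Pinsker's inequality, the latter divergence is at least $2\sum_t\mathbb E(g_t^*-\hat g_{jt})^2$, where $j$ indexes the net point. So $\rho_g^2\le r_g^2/(2\delta)$. Likewise, $\rho_Q^2\le r_Q^2/(2\delta)$ when the outcome model holds. Since always $\rho_Q\le1$, Theorem 1(b) gives (i) and (ii).

In (iii), Theorem 2 applies at the nearest net point. Passing from that point to $\gamma$ changes the joint law of $\omega'$ and the data by $o(1)$ in total variation. It changes $\psi$, as a function of $\omega'$, by at most $r_Q=o(n^{-1/2})$ in $L^1$. The limit of $T_n$ is therefore unchanged. $\square$

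### C Proofs of Theorems 3 and 4

All constructions have binary $Y$ and $g,Q\in[1/4,3/4]$, so they lie in $\mathcal M$. We use Le Cam's bound. Suppose that two mixtures of sample laws are within total variation $1/2$, and that $\psi$ is constant on each, with values $\Delta$ apart. Then the average of the two mean absolute errors of any estimator is at least $\Delta/4$.

*Proof of Theorem 3.* It suffices to obtain each of the three terms separately.

For $n^{-1/2}$, take $g=1/2$, and either $Q=1/2$ or $Q=1/2+1/(4\sqrt n)$. Put these constants in the libraries. The Kullback–Leibler divergence between the sample laws is at most $1/8$, so Le Cam's bound applies.

For the other terms, let $X$ be uniform on $\{-1,1\}^J$. Let $P_0$ have $g=Q=1/2$. For $0\le s,u\le1/8$ and $i=1,\dots,J$, let $P_i$ have
$$g(x)=\tfrac12+sx_i,\qquad Q(x)=\tfrac12+ux_i-2su .$$
Then $\psi(P_i)=1/2-2su$. Direct multiplication shows that $dP_i/dP_0=1+x_if(R,RY)$, where $f$ does not depend on $i$ and $|f|\le2(s+u)$. For different $i$, the product of two such ratios has mean one under $P_0$. Therefore
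$$\chi^2\Big(\frac1J\sum_iP_i^n,\ P_0^n\Big)\le\frac{\exp\{4n(s+u)^2\}-1}{J}.$$
Whenever this is at most one, Le Cam's bound gives an error of at least $su/2$.

For $\log N/n$, take $J=N-1$ and $s^2=u^2=\min\{1/64,\log N/(16n)\}$. Put the nuisance functions of $P_0,\dots,P_J$ in the libraries. For $r_gr_Q$, let every learner equal $1/2$, and take $s=r_g/8$, $u=r_Q/8$ and $J$ sufficiently large. $\square$

*Proof of Theorem 4(a).* Put the Bayes learners for the $N$ conditional laws in the libraries. Conditionally on the shared variable, $\rho_g=\rho_Q=0$, and Theorem 1(a) gives the upper bound. The constructions above for $n^{-1/2}$ and $\log N/n$ each involve at most $N$ distributions. Taking their index as the shared variable gives the lower bound. $\square$

*Proof of Theorem 4(b).* The upper bound uses a change of measure, as in [24]. Let $\mathbb E_0$ refer to the product of the two marginal laws, and compute $g_t^*$ under it. Put $\tilde\psi=n^{-1}\sum R_tY_t/g_t^*$. By Lemma 1 and the Azuma–Hoeffding bound, for $x>0$,
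$$\mathbb E_0\exp(x|\tilde\psi-\psi|)\le2\exp\{x^2/(2n\delta^2)\}.$$
The divergence between the two joint laws of $(g,K,\text{data})$ is at most $I$. The Donsker–Varadhan inequality gives
$$x\,\mathbb E|\tilde\psi-\psi|\le I+\log2+x^2/(2n\delta^2).$$
Take $x=\delta\sqrt{nI}$.

The lower bound uses moment matching; see [25] for its use with discrete covariates. Let $J=\lceil\sqrt{\log I}\rceil$ and $z_i=1/4+i/(2J)$ for $i=0,\dots,J$. The Lagrange weights $w_i=\prod_{l\ne i}z_l/(z_l-z_i)$ satisfy
$$\sum_iw_if(z_i)=f(0)\quad\text{for every polynomial } f \text{ of degree at most }J. \tag{18}$$
They also satisfy $|w_i|\le(2J)^J/\{i!(J-i)!\}\le(4e)^J$. Put
$$\Lambda=(J+1)(4e)^J,\qquad k=\lceil8e^J\rceil n,\qquad \theta=\Lambda^{-1}\sqrt{I/k},$$
so that $\theta\Lambda\le1/2$.

Let $X$ be uniform on $k$ strata, and draw a uniform sign $\zeta$. Given $\zeta$, draw a pair $(i,\xi)\in\{0,\dots,J\}\times\{-1,1\}$ independently in each stratum. Its density relative to the uniform law is $1+\zeta\theta(J+1)w_i\xi$. In that stratum, set $g=z_i$ and $Q=1/2+\xi/4$.

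Mutual information is at most the divergence from any product law. Comparing with the uniform law shows that it is at most $k\theta^2\Lambda^2=I$.

Condition on the covariates, and consider a stratum with $m$ observations. A given sequence of responses has probability $\pi(g,Q)$, a product of $m$ factors from $\{1-g,\ gQ,\ g(1-Q)\}$. Its marginal probabilities under the two signs differ by
$$\theta\sum_iw_i\{\pi(z_i,3/4)-\pi(z_i,1/4)\}.$$
The expression in braces is a polynomial in $z_i$ of degree at most $m$ that vanishes at zero. By (18), the difference is zero when $m\le J$.

When $m>J$, the divergence between the two laws of the stratum's data is at most that between the two laws of $(i,\xi)$, which is at most $8\theta^2\Lambda^2$. A stratum has more than $J$ observations with probability at most $(n/k)^{J+1}\le1/(64I)$. The divergence between the laws of the whole sample is thus at most
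$$k\cdot8\theta^2\Lambda^2/(64I)=1/8 .$$
By Pinsker's inequality, every guess of $\zeta$ is wrong with probability at least $3/8$.

Finally, $\psi=1/2+\bar\xi/4$, where $\bar\xi$ is the average over strata. Given $\zeta$, this average has mean $\zeta\theta$ and variance at most $1/k$. So $|\bar\xi-\zeta\theta|>\theta/2$ has probability at most $4\Lambda^2/I$, which is at most $1/8$ for $I\ge C$.

Outside that event, an estimate within less than $\theta/8$ of $\psi$ identifies $\zeta$. Every estimator therefore errs by at least $\theta/8$ with probability at least $1/4$. Hence
$$\mathcal R\ge\theta/32\ge e^{-C\sqrt{\log I}}\sqrt{I/n}.\qquad\square$$
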